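\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\uPhi}{\underline{\Phi}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{SPRINT: An optimal stochastic proximal alternating method for
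non-smooth non-convex problems with per-sample variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPRING algorithm of Driggs, Tang, Liang, Davies and Sch\"onlieb finds an
$\epsilon$-critical point of a regularized sum of $n$ smooth functions with
$\cO(\sqrt n/\epsilon^2)$ gradient evaluations. In sparse matrix factorization
and many other applications, every sample has a variable of its own. If these
variables must also be $\epsilon$-critical on average over the samples, neither
that theorem nor its later refinements improves on the $\cO(n/\epsilon^2)$ cost
of deterministic PALM. We present SPRINT, a variant of SPRING that does. When
the problem is convex in the per-sample variables, it needs
$\cO(n^{3/4}/\epsilon^2)$ gradient evaluations for small $\epsilon$, and we
prove that no randomized algorithm does better. We also determine the complexity
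at every level of weak convexity. If per-sample proximal subproblems can be
solved exactly, $\cO(\sqrt n/\epsilon^2)$ gradients and solves suffice, with no
convexity at all. The upper bounds extend to linear convergence under an error
bound.
\end{abstract}

\section{Introduction}

Fitting a model to $n$ data points usually means minimizing an average of $n$
losses. For large $n$, the cost of an algorithm is governed by how many
individual losses it differentiates. Variance-reduced stochastic methods lower
this count by a factor of $\sqrt n$ relative to gradient descent on smooth
non-convex problems \cite{spider,page}, and Driggs \emph{et al.} \cite{spring}
obtained the same order for an alternating method with non-smooth, non-convex
regularizers.

Many models in imaging and statistics also attach an unknown to each data point,
such as a code, a cluster assignment or an outlier weight. A stochastic method
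sees such a variable only when it samples the corresponding loss. Between
visits, the variable falls behind the shared parameters, and updating all $n$ of
them at every step is as expensive as computing a full gradient. This paper
determines how much of the benefit of variance reduction survives.

\subsection{Non-smooth, non-convex optimization with per-sample variables}

We consider a shared variable $x\in\R^{m_0}$, per-sample variables
$y=(y^1,\dots,y^n)$ with $y^i\in\R^{m_i}$, and the problem
\begin{equation}\label{eq:prob}
\min_{x,y}\ \Phi(x,y)=J(x)+F(x,y)+R(y),\qquad
F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y^i),\quad R(y)=\frac1n\sum_{i=1}^nR_i(y^i).
\end{equation}
This is an instance of the two-block problem of \cite{spring}. Conversely, that
problem has the form \eqref{eq:prob} if $x$ collects both of its blocks and the
$y^i$ are absent. Let $X$ and $Y_i$ be the convex hulls of $\dom J$ and
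$\dom R_i$. Our standing assumptions are the following.
\begin{itemize}
\item[\textbf{(A.1)}] $J$ and all $R_i$ are proper, lower semicontinuous and
bounded below.
\item[\textbf{(A.2)}] Each $f_i$ is $C^1$, and $\nabla f_i$ is $L$-Lipschitz on
$X\times Y_i$.
\item[\textbf{(A.3)}] $\uPhi:=\inf\Phi$ is finite, and the initial point
satisfies $\Phi(z_0)-\uPhi\le\Delta$.
\end{itemize}
To implement the method with gradients and proximal maps alone, we add:
\begin{itemize}
\item[\textbf{(A.4)}] Each $R_i$ is convex. For $x\in X$, the map
$\nabla_yf_i(x,\cdot)$ is $L_y$-Lipschitz on $Y_i$ and
$f_i(x,\cdot)+\frac\sigma2\|\cdot\|^2$ is convex on $Y_i$, where
$0\le\sigma\le L_y\le L$.
\end{itemize}
The condition on $f_i$ in (A.4) always holds with $\sigma=L_y=L$. Two of the
three applications in \cite{spring}, sparse non-negative matrix factorization
and sparse PCA, have the form \eqref{eq:prob} with $\sigma=0$. There $x$ is the
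dictionary and $f_i(x,y^i)=\|A_i-xy^i\|^2$ for a data column $A_i$. If the data
are bounded and the regularizers include norm bounds on $x$ and $y^i$, then $L$
does not depend on $n$. In $k$-means clustering with assignments $y^i$ in a
simplex, $f_i$ is linear in $y^i$, so $L_y=0$.

We measure $y$ in root mean square over the samples:
\[
\|y\|^2:=\frac1n\sum_{i=1}^n\|y^i\|^2,\qquad
\|z\|^2:=\|x\|^2+\|y\|^2\quad\text{for }z=(x,y).
\]
Gradients, limiting subgradients and proximal maps refer to the corresponding
inner product. Thus $\nabla_yF=(\nabla_yf_i(x,y^i))_i$, the map
$\prox_{\gamma R}$ applies $\prox_{\gamma R_i}$ to each $y^i$, and
\begin{equation}\label{eq:crit}
\dist(0,\partial\Phi(z))^2=\dist\big(0,\nabla_xF(z)+\partial J(x)\big)^2
+\frac1n\sum_{i=1}^n\dist\big(0,\nabla_yf_i(x,y^i)+\partial R_i(y^i)\big)^2 .
\end{equation}
A random point is \emph{$\epsilon$-critical} if the expectation of
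\eqref{eq:crit} is at most $\epsilon^2$. This criterion does not change when the
data set is duplicated. With the unweighted norm, the last sum would carry the
factor $1/n^2$, and for large $n$ it would be small even if no $y^i$ had been
optimized. By Jensen's inequality, $\nabla F$ is $L$-Lipschitz on
$X\times\prod_iY_i$ in our norm. A call to the \emph{stochastic first-order
oracle} (SFO) returns one partial gradient of one $f_i$.

\paragraph{PAM and PALM}
Proximal alternating minimization (PAM) \cite{pam} updates $y$ through $n$
\emph{local solves}
\begin{equation}\label{eq:solve}
\min_v\ h_i(x,v)+\lambda\|v-c\|^2,\qquad h_i(x,v):=f_i(x,v)+R_i(v),
\end{equation}
with $c$ the current $y^i$. Its linearized version, PALM \cite{palm}, takes one
proximal gradient step in each block. PALM reaches an $\epsilon$-critical point
after $\cO(nL\Delta/\epsilon^2)$ SFO calls.

\paragraph{SPRING}
SPRING \cite{spring} runs PALM with variance-reduced estimates of both partial
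gradients. With the SARAH estimator \cite{sarah}, its main theorem
\cite[Section~3]{spring} gives $\cO(\sqrt nM\Delta/\epsilon^2)$ SFO calls, where
$M$ is a Lipschitz constant for the gradients of the summands. Our norm is the
Euclidean norm in the variables $(x,y/\sqrt n)$. In those variables $M$ can be
of order $nL$, and the bound becomes $n^{3/2}L\Delta/\epsilon^2$. Replacing $M$
by the mean-square constant, which can be of order $\sqrt nL$, only brings this
back to the cost of PALM.

\subsection{Stochastic PALM on a tree}

Our method defines all of $y_k$ at every iteration, but computes $y_k^i$ only
when sample $i$ is drawn. For PALM this would save nothing, because $y_k^i$
depends on every earlier step. We therefore let $y_k$ be a single long proximal
step from an earlier iterate, chosen so that every iterate is a few such steps
away from a stored one.

Fix an epoch length $P=2^q$. The \emph{level} $\nu(k)$ of $k\ge0$ is the largest
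$j\le q$ such that $2^j$ divides $k$. The \emph{parent} of $k\ge1$ is
$\pi(k)=k-2^{\nu(k)}$. Put $\gamma=1/(5L)$ and let
\[
S_0(x,y)\in\prox_{\gamma R}\big(y-\gamma\nabla_yF(x,y)\big)
\]
be the PALM step. For $1\le j\le q$, the map $S_j$ solves \eqref{eq:solve} for
each $i$, possibly inexactly, with $\lambda$ of order $2^{-j}L$. These maps and
the batch sizes $b_j$ are specified in Section~\ref{sec:prelim}. We fix a
selection of every set-valued map used by the algorithm.

\begin{algorithm}[ht]
\caption{SPRINT: \textbf{S}tochastic \textbf{Pr}oximal Alternat\textbf{in}g
Minimization on a \textbf{T}ree}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $z_0=(x_0,y_0)\in\dom\Phi$.
\FOR{$k=0,1,\dots,T-1$}
\IF{$\nu(k)=q$}
\STATE $g_k=\nabla_xF(x_k,y_k)$
\ELSE
\STATE Draw a list $B_k$ of $b_{\nu(k)}$ independent uniform indices from
$\{1,\dots,n\}$.
\STATE $g_k=g_{\pi(k)}+\frac1{b_{\nu(k)}}\sum_{i\in B_k}
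\big(\nabla_xf_i(x_k,y_k^i)-\nabla_xf_i(x_{\pi(k)},y^i_{\pi(k)})\big)$
\ENDIF
\STATE $x_{k+1}\in\prox_{\gamma J}(x_k-\gamma g_k)$
\STATE $y_{k+1}=S_{\nu(k+1)}(x_{k+1},y_{\pi(k+1)})$
\hfill(computed in full only if $P$ divides $k+1$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $y_k^i$ is needed, it is recomputed from the start of the epoch along the
chain of parents of $k$. This also produces $y^i_{\pi(k)}$. The method stores
one copy of $y$ and the $\cO(q+1)$ pairs $(x_m,g_m)$ on the current chain. For
$q=0$ it is PALM.
\end{remark}

\subsection{Contributions}

\paragraph{Convergence rate of the generalized gradient map}
Following \cite{spring}, let $\cG(z_k)$ be the set of vectors
$\frac2\gamma(x_k-\hat x,\,y_k-\hat y)$ with
\[
\hat x\in\prox_{\frac\gamma2J}\big(x_k-\tfrac\gamma2\nabla_xF(x_k,y_k)\big),
\qquad
\hat y\in\prox_{\frac\gamma2R}\big(y_k-\tfrac\gamma2\nabla_yF(x_{k+1},y_k)\big).
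\]
Theorem~\ref{thm:main} bounds both $\dist(0,\cG)^2$ and \eqref{eq:crit} by
$\cO(L\Delta/T)$ in expectation, and gives linear convergence under an error
bound. For small $\epsilon$, the resulting SFO complexity under (A.1)--(A.4) is
$\cO(\cC\Delta/\epsilon^2)$, where
\begin{equation}\label{eq:C}
\cC:=\sqrt n\,L+n^{3/4}\sqrt{LL_y}+n\sqrt{\sigma L_y}.
\end{equation}
The following table lists the factor multiplying $L\Delta/\epsilon^2$ for the
criterion \eqref{eq:crit}.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Per-sample subproblems & Factor\\
\midrule
SPRING \cite{spring} & arbitrary & $n^{3/2}$\\
PALM \cite{palm} & arbitrary & $n$\\
Mean-square analyses \cite{proxsarah,cai} (convex $J,R$) & arbitrary smooth part & $n$\\
SPRINT & convex & $n^{3/4}$\\
SPRINT & convex, with $L_y\le L/\sqrt n$ & $n^{1/2}$\\
SPRINT, counting exact local solves as calls & arbitrary & $n^{1/2}$\\
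\bottomrule
\end{tabular}
\end{center}

\paragraph{A matching lower bound}
Theorem~\ref{thm:lower} shows that every randomized first-order algorithm needs
$\Omega(\cC\Delta/\epsilon^2)$ calls when $L_y\ge L/\sqrt n$. For smaller $L_y$
we have $\cC\le3\sqrt nL$, and a matching bound is known \cite{peng}. Hence
\eqref{eq:C} is optimal, with no logarithmic gap in the leading term. The case
$\sigma=L_y=L$ shows that a gradient method cannot beat PALM on \eqref{eq:prob}
without using some convexity in $y$.

\subsection{Prior Art}

For sums without per-sample variables, the bound
$\cO(n+\sqrt nL\Delta/\epsilon^2)$ holds under mean-square smoothness
\cite{spider,proxsarah,page}, and Cai \emph{et al.} \cite{cai} extend it to
cyclic block updates. Peng, Tang and Jia \cite[Theorem~3.1]{peng} prove that
randomized algorithms with a fixed small failure probability need
$\Omega(n+\sqrt nL\Delta/\epsilon^2)$ calls on sums of $L$-smooth functions,
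once $n$ and $L\Delta/\epsilon^2$ exceed absolute constants. The order obtained
in \cite{spring} therefore cannot be lowered on its whole class, and any gain
must come from structure such as \eqref{eq:prob}.

Aravkin and Davis \cite{trimmed} apply variance reduction to trimmed estimation,
which has per-sample weights, and obtain an $n^{2/3}$ dependence for their own
stationarity measure. Another approach eliminates $y^i$ by exact minimization,
as in online dictionary learning \cite{mairal} and SPIDER-EM \cite{fort}. It
relies on the minimizer being a Lipschitz function of $x$, and the resulting
bounds depend on that constant. Under our assumptions the minimizer need not be
unique or continuous. We know of no earlier bound of order
$o(n)L\Delta/\epsilon^2$ for \eqref{eq:crit} under (A.1)--(A.4) with $\sigma=0$.

Several of our tools are borrowed. The estimator $g_k$ is a nested estimator
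\cite{snvrg} in the binary-tree form used in private optimization
\cite{asi,arora}. Postponing coordinate updates is standard for sparse data
\cite{sag}. Lemma~\ref{lem:step} is the half-step comparison of
\cite{reddi,spring}, and comparing proximal steps of different lengths is
familiar from minimizing movements \cite{ags}. The new element in the upper
bound is the tree of proximal steps for $y$. Its descent inequality controls
exactly the displacements that determine the variance of $g_k$.

The lower bound uses gated chains \cite{carmon}, Nesterov's quadratic chain
\cite{nesterov}, flattening near the origin against randomized algorithms
\cite{ws}, and the idea from \cite{peng} of spreading each hidden direction over
all components. Quadratic chains have been placed between non-convex links
before, for weakly convex and minimax problems \cite{carmon,zhougu,minimax}. In
particular, the factor $\sqrt{\sigma L_y}$ is the known one for a single weakly
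convex function. The main new term is $n^{3/4}\sqrt{LL_y}$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Shortcuts}
We need only one property of the long steps.

\begin{definition}[Shortcut]\label{def:short}
Let $\lambda,\delta>0$. A \emph{$(\lambda,\delta)$-shortcut} is a deterministic
map $S(x,y)=(S^i(x,y^i))_i$ such that, for all $i$, $x\in\dom J$ and
$c\in\dom R_i$, the point $u=S^i(x,c)$ satisfies
\begin{equation}\label{eq:short}
h_i(x,u)+\lambda\|u-c\|^2\le h_i(x,v)+(\lambda+\delta)\|v-c\|^2
\qquad\text{for all }v .
\end{equation}
\end{definition}

For $x\in\dom J$, the function $h_i(x,\cdot)$ is lower semicontinuous and, by
(A.3), bounded below. So \eqref{eq:solve} has a solution, and exact local solves
form a shortcut for every $\delta$. Averaging \eqref{eq:short} over $i$ gives
\begin{equation}\label{eq:shortavg}
\Phi(x,S(x,y))+\lambda\|S(x,y)-y\|^2\le\Phi(x,v)+(\lambda+\delta)\|v-y\|^2
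\qquad\text{for all }v=(v^1,\dots,v^n).
\end{equation}

\begin{proposition}\label{prop:agd}
If (A.4) holds and $2\lambda\ge\sigma$, there is a $(\lambda,\delta)$-shortcut
for which one evaluation of $S^i$ uses at most $1+2\sqrt{L_y/\delta}$ SFO calls
and as many proximal maps of $R_i$.
\end{proposition}

This is the usual guarantee for the accelerated method of \cite{at,lan}.
Appendix~\ref{app:agd} proves it for an arbitrary comparison point $v$.

\paragraph{Parameters}
For $0\le j\le q$, set
\begin{equation}\label{eq:par}
\theta_j=\tfrac1{10}\big(\tfrac45\big)^{q-j},\qquad
a_j=\tfrac12+2\sum_{l=j+1}^q\theta_l,\qquad
b_j=\big\lceil2\cdot4^j/\theta_j\big\rceil .
\end{equation}
Then $\sum_j\theta_j\le\frac12$ and $\frac12\le a_j\le\frac32$. For
$1\le j\le q$, the map $S_j$ in Algorithm~\ref{alg} is any
$(\lambda_j,\delta_j)$-shortcut with
\[
\lambda_j=2^{-j}La_j,\qquad\delta_j=2^{-j}L\theta_j .
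\]

\paragraph{Notation}
We write $z_k=(x_k,y_k)$ and
\[
e_k=g_k-\nabla_xF(z_k),\qquad G_k=\dist(0,\cG(z_k)),\qquad
\bar z_{k+1}=\big(x_{k+1},S_0(x_{k+1},y_k)\big).
\]
The whole of $z_k$, whether computed or not, is determined by the batches drawn
before iteration $k$. It lies in $\dom\Phi$ and takes finitely many values, so
all expectations below are finite. Conditionally on the past, each epoch is a
copy of the first with a different starting point. We therefore set up notation
for the first epoch only. For $0\le j\le q$ and
$k\in I_j:=\{2^j,2\cdot2^j,\dots,P\}$, let
\[
y_{k,j}=S_j(x_k,y_{k-2^j}),\qquad d_{k,j}=2^{-j}\|y_{k,j}-y_{k-2^j}\|^2 .
\]
Then $y_k=y_{k,\nu(k)}$ and $\bar z_k=(x_k,y_{k,0})$. The iteration never
computes $y_{k,j}$ for $j<\nu(k)$. Finally, put
\[
Q_j=\sum_{k\in I_j}d_{k,j},\qquad Q_x=\sum_{k=0}^{P-1}\|x_{k+1}-x_k\|^2,\qquad
\cE=\sum_{k=0}^{P-1}\|e_k\|^2,\qquad\cD=\Phi(z_0)-\Phi(z_P).
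\]

\subsection{Elementary Lemmas}

The first lemma describes one proximal gradient step with an inexact gradient.

\begin{lemma}[Sufficient Decrease]\label{lem:step}
On a Euclidean space, let $r$ be proper, lower semicontinuous and bounded below,
and let $\nabla\varphi$ be $L$-Lipschitz on the convex hull of $\dom r$. Let
$\gamma=1/(5L)$, $u\in\dom r$, and
\[
u+d\in\prox_{\gamma r}\big(u-\gamma(\nabla\varphi(u)+e)\big),\qquad
u+\hat d\in\prox_{\frac\gamma2r}\big(u-\tfrac\gamma2\nabla\varphi(u)\big).
\]
Then
$(\varphi+r)(u)-(\varphi+r)(u+d)\ge\frac52L\|\hat d\|^2+2L\|d\|^2
-\langle e,\hat d-d\rangle$.
\end{lemma}

\begin{proof}
Put $g=\nabla\varphi(u)$. The definitions of $\hat d$ and $d$, and the
smoothness of $\varphi$, give
\begin{align*}
r(u+\hat d)+\langle g,\hat d\rangle+5L\|\hat d\|^2&\le r(u),\\
r(u+d)+\langle g+e,d\rangle+\tfrac52L\|d\|^2
&\le r(u+\hat d)+\langle g+e,\hat d\rangle+\tfrac52L\|\hat d\|^2,\\
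\varphi(u+d)&\le\varphi(u)+\langle g,d\rangle+\tfrac12L\|d\|^2 .
\end{align*}
The claim is the sum of these inequalities.
\end{proof}

For $0\le k<P$, let $\cA(k)$ be the set of non-zero terms of the chain
$k,\pi(k),\pi(\pi(k)),\dots,0$.

\begin{lemma}[Tree Sums]\label{lem:tree}
The elements of $\cA(k)$ have distinct levels in $\{\nu(k),\dots,q-1\}$. For any
real numbers $c_m$,
\[
\sum_{k=0}^{P-1}\sum_{m\in\cA(k)}c_m=\sum_{m=1}^{P-1}2^{\nu(m)}c_m .
\]
\end{lemma}

\begin{proof}
The map $\pi$ deletes the lowest non-zero binary digit. Levels therefore
increase along the chain, and $m\in\cA(k)$ exactly when
$m\le k<m+2^{\nu(m)}$.
\end{proof}

\begin{lemma}[Variance Bound]\label{lem:var}
Under (A.1)--(A.3),
$\ \frac2L\E\,\cE\le\E\big[\frac L2Q_x+L\sum_{j<q}\theta_jQ_j\big]$.
\end{lemma}

\begin{proof}
For $0<m<P$, put $\xi_m=e_m-e_{\pi(m)}$. Given the batches drawn before
iteration $m$, the vector $\xi_m$ is a centered average of $b_{\nu(m)}$
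independent terms. By (A.2), its conditional second moment is at most
\[
\frac1{b_{\nu(m)}n}\sum_{i=1}^n
\big\|\nabla_xf_i(x_m,y_m^i)-\nabla_xf_i(x_{\pi(m)},y^i_{\pi(m)})\big\|^2
\le\frac{L^2}{b_{\nu(m)}}\|z_m-z_{\pi(m)}\|^2 .
\]
The $\xi_m$ are martingale differences, and $e_k=\sum_{m\in\cA(k)}\xi_m$ because
$e_0=0$. Lemma~\ref{lem:tree} gives
\[
\E\,\cE=\sum_{m=1}^{P-1}2^{\nu(m)}\E\|\xi_m\|^2
\le L^2\sum_{j<q}\frac{2^j}{b_j}\sum_{\substack{0<m<P\\\nu(m)=j}}
\E\|z_m-z_{m-2^j}\|^2 .
\]
The intervals $(m-2^j,m]$ in the inner sum are disjoint. By Cauchy--Schwarz for
the $x$-part and the definition of $Q_j$ for the $y$-part, that sum is at most
$2^j\E[Q_x+Q_j]$. It remains to use $4^j/b_j\le\theta_j/2$ and
$\sum_j\theta_j\le\frac12$.
\end{proof}

\section{Convergence rates of the generalized gradient map}

We first bound the number of iterations, and then count the work they require.

\begin{theorem}\label{thm:main}
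Assume (A.1)--(A.3). Run Algorithm~\ref{alg} with any $q\ge0$, the parameters of
Section~\ref{sec:prelim}, and $T$ a positive multiple of $P=2^q$.
\begin{itemize}
\item If $\alpha$ is uniform on $\{0,\dots,T-1\}$ and independent of the
batches, then
\[
\E\dist(0,\cG(z_\alpha))^2\le\frac{50L\Delta}T,\qquad
\E\dist(0,\partial\Phi(\bar z_{\alpha+1}))^2\le\frac{100L\Delta}T .
\]
\item If in addition, for some $\mu>0$, the iterates satisfy the error bound
\begin{equation}\label{eq:eb}
\mu\,(\Phi(z_k)-\uPhi)\le\dist(0,\cG(z_k))^2,
\end{equation}
then
\[
\E[\Phi(z_T)-\uPhi]\le(1-\Theta)^{T/P}\Delta,\qquad
\Theta:=\Big(32+\frac{50L}{\mu P}\Big)^{-1}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{eq:eb} is the error bound of \cite{spring}, with $\mu$
normalized as in the complexity bounds stated there. The theorem assumes no
convexity.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
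A shortcut may end at a larger objective value than the steps it replaces. We
therefore track the decrease of $\Phi$ less a charge for the distance travelled.
For $k\in I_j$, define
\[
W_{k,j}=\Phi(z_{k-2^j})-\Phi(x_k,y_{k,j})-La_jd_{k,j}
+\frac1L\sum_{l=k-2^j}^{k-1}\|e_l\|^2,\qquad W_j=\sum_{k\in I_j}W_{k,j}.
\]

Consider level $0$ first. Apply Lemma~\ref{lem:step} to the $x$-update with
$e=e_k$, and use
\[
\langle e,\hat d-d\rangle\le\tfrac L2\|\hat d\|^2+L\|d\|^2+\tfrac3{4L}\|e\|^2 .
\]
Apply it again, with $e=0$, to the step from $y_k$ to $y_{k+1,0}$. The two
vectors $\hat d$, multiplied by $-10L$, form an element of $\cG(z_k)$. Hence
\[
\Phi(z_k)-\Phi(\bar z_{k+1})\ge\frac{G_k^2}{50L}+L\|x_{k+1}-x_k\|^2
+2Ld_{k+1,0}-\frac1L\|e_k\|^2 .
\]
Since $a_0\le\frac32$, this gives
\begin{equation}\label{eq:leaf}
W_{k+1,0}\ge\frac{G_k^2}{50L}+L\|x_{k+1}-x_k\|^2+\frac L2d_{k+1,0}.
\end{equation}

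Now let $1\le j\le q$ and $k\in I_j$. Put $s=k-2^j$ and $m=k-2^{j-1}$. The
midpoint $m$ has level $j-1$ and parent $s$, so $y_m=y_{m,j-1}$. Therefore
\[
2^{-j}\|y_{k,j-1}-y_s\|^2\le2^{1-j}\big(\|y_m-y_s\|^2+\|y_{k,j-1}-y_m\|^2\big)
=d_{m,j-1}+d_{k,j-1}.
\]
Inequality \eqref{eq:shortavg} for $S_j(x_k,y_s)$, with $v=y_{k,j-1}$, yields
\[
\Phi(x_k,y_{k,j})+La_jd_{k,j}\le\Phi(x_k,y_{k,j-1})
+L(a_j+\theta_j)(d_{m,j-1}+d_{k,j-1}).
\]
On the other hand, the terms $\Phi(z_m)$ cancel in the sum
\[
W_{m,j-1}+W_{k,j-1}=\Phi(z_s)-\Phi(x_k,y_{k,j-1})
-La_{j-1}(d_{m,j-1}+d_{k,j-1})+\frac1L\sum_{l=s}^{k-1}\|e_l\|^2 .
\]
As $a_{j-1}=a_j+2\theta_j$, the last two displays imply
\begin{equation}\label{eq:super}
W_{k,j}\ge W_{m,j-1}+W_{k,j-1}+L\theta_j(d_{m,j-1}+d_{k,j-1}).
\end{equation}

By \eqref{eq:leaf} and \eqref{eq:super}, every $W_{k,j}$ is non-negative.
Summing \eqref{eq:super} over $k\in I_j$ and using $\theta_j\ge\theta_{j-1}$
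gives $W_j\ge W_{j-1}+L\theta_{j-1}Q_{j-1}$. Consequently, for every realization
of the batches,
\begin{equation}\label{eq:root}
\cD+\frac{\cE}L\ \ge\ W_q\ \ge\ \frac1{50L}\sum_{k=0}^{P-1}G_k^2+LQ_x
+\frac L2Q_0+L\sum_{j<q}\theta_jQ_j .
\end{equation}
Take expectations and apply Lemma~\ref{lem:var}. Since
$Q_x+Q_0=\sum_{k<P}\|\bar z_{k+1}-z_k\|^2$, we obtain
\begin{equation}\label{eq:epoch}
\sum_{k=0}^{P-1}\E\Big[\frac{G_k^2}{50L}+\frac L2\|\bar z_{k+1}-z_k\|^2
+\frac1L\|e_k\|^2\Big]\le\E\,\cD .
\end{equation}
Summing over the epochs, the same sum over $0\le k<T$ is at most $\Delta$. This
proves the first bound.

For the second, the optimality conditions of the two proximal steps show that
\[
\zeta_k:=\nabla F(\bar z_{k+1})-\big(g_k,\nabla_yF(x_{k+1},y_k)\big)
-5L(\bar z_{k+1}-z_k)\in\partial\Phi(\bar z_{k+1}).
\]
The Lipschitz continuity of $\nabla F$ gives
$\|\zeta_k\|\le7L\|\bar z_{k+1}-z_k\|+\|e_k\|$. By Cauchy--Schwarz,
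\[
\|\zeta_k\|^2\le99L\Big(\frac L2\|\bar z_{k+1}-z_k\|^2+\frac1L\|e_k\|^2\Big).
\]
Averaging over $k<T$ proves the second bound.
\end{proof}

For the linear rate, we show that the end of an epoch keeps a fixed share of the
average progress made inside it.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
If $0<m<P$ has level $j$, then
$\Phi(z_{\pi(m)})-\Phi(z_m)\le W_{m,j}+\frac32Ld_{m,j}$. Telescope along each
chain and apply Lemma~\ref{lem:tree}. Using $W_{k,j}\ge0$, $W_j\le W_q$,
$2^{j-q}\le10\theta_j$ and \eqref{eq:root}, we get
\[
\frac1P\sum_{k=0}^{P-1}\big(\Phi(z_0)-\Phi(z_k)\big)
\le\sum_{j<q}2^{j-q}\big(W_j+\tfrac32LQ_j\big)
\le W_q+15L\sum_{j<q}\theta_jQ_j\le16W_q .
\]
Inequalities \eqref{eq:root} and \eqref{eq:epoch} give $\E W_q\le2\E\,\cD$.
Combining this with \eqref{eq:epoch} and \eqref{eq:eb},
\[
\frac{50L}{\mu P}\,\E\,\cD\ge\frac1P\sum_{k=0}^{P-1}\E[\Phi(z_k)-\uPhi]
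\ge\Phi(z_0)-\uPhi-32\,\E\,\cD .
\]
Thus $\E[\Phi(z_P)-\uPhi]\le(1-\Theta)(\Phi(z_0)-\uPhi)$. Apply this
conditionally to each epoch.
\end{proof}

\begin{corollary}\label{cor:cost}
Assume (A.1)--(A.3), and let $\cC$ be as in \eqref{eq:C}. For
$\epsilon^2\le L\Delta$ and a suitable $P$, SPRINT computes an
$\epsilon$-critical point, including all $n$ per-sample variables, using
\begin{itemize}
\item $\cO(n+\sqrt nL\Delta/\epsilon^2)$ SFO calls and
$\cO(n\log(2n)+\sqrt nL\Delta/\epsilon^2)$ exact local solves; or,
\item under (A.4), no local solves and
$\cO\big(n\log(2n)+n\sqrt{L_y\Delta}/\epsilon+\cC\Delta/\epsilon^2\big)$ SFO
calls.
\end{itemize}
If \eqref{eq:eb} holds with $\mu\le L$, and $\epsilon\le\Delta/2$, it computes a
point with $\E[\Phi-\uPhi]\le\epsilon$ using
\begin{itemize}
\item $\cO\big((n+\sqrt nL/\mu)\log(\Delta/\epsilon)\big)$ SFO calls and exact
local solves; or,
\item under (A.4), no local solves and
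$\cO\big((n+n\sqrt{L_y/\mu}+\cC/\mu)\log(\Delta/\epsilon)\big)$ SFO calls.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\kappa=L\Delta/\epsilon^2$ for the first two claims and $\kappa=L/\mu$ for
the last two. Let $P$ be the largest power of two not exceeding
$\min\{\sqrt n,\kappa\}$ when local solves are exact, and not exceeding
$\min\{\sqrt n,\kappa,L/\sigma\}$ under (A.4), where $L/0=\infty$. By
Theorem~\ref{thm:main}, $\cO(\kappa/P)$ epochs suffice for the first two claims
and $\cO((\kappa/P)\log(\Delta/\epsilon))$ for the last two.

For $1\le l\le q$, an epoch has $2^{l-1}$ iterations of level $q-l$. Each draws
$b_{q-l}\le30P^2(5/16)^l$ indices. By Lemma~\ref{lem:tree}, each index requires
at most $l$ evaluations of maps $S_j^i$, followed by two partial gradients. The
exact gradient and the full update of $y$ add $n$ operations each. So an epoch
uses at most
\[
2n+15P^2\sum_{l\ge1}(l+2)(5/8)^l=\cO(n)
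\]
partial gradients and evaluations of maps $S_j^i$.

For the last two claims the output $z_T$ is already stored. For the first two,
draw $\alpha$ in advance, stop there, and compute $\bar z_{\alpha+1}$ in full.
For each $i$, this takes at most one evaluation per level and one more of
$S_0^i$. An evaluation of $S_0^i$ is one SFO call. Since
$n\kappa/P=\cO(n+\sqrt n\kappa)$, the claims for exact local solves follow.

Under (A.4), we have $2\lambda_j\ge L/P\ge\sigma$ and
$\delta_j=\frac L{10P}(8/5)^{q-j}$. By Proposition~\ref{prop:agd}, an evaluation
of $S_j^i$ costs at most $1+2(5/8)^{(q-j)/2}\sqrt{10PL_y/L}$ SFO calls. An epoch
therefore costs $\cO(n+n\sqrt{PL_y/L})$, and computing $\bar z_{\alpha+1}$ costs
at most this plus $\cO(nq)$. Finally,
$1/P\le2\max\{n^{-1/2},1/\kappa,\sigma/L\}$ and $\sigma\le\sqrt{\sigma L_y}$
give
\[
\frac{n\kappa}P\Big(1+\sqrt{PL_y/L}\Big)
=\cO\Big(n+n\sqrt{\kappa L_y/L}+\cC\kappa/L\Big).\qedhere
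\]
\end{proof}

\begin{remark}
Without per-sample variables there is nothing to solve locally, and
Corollary~\ref{cor:cost} recovers both SARAH complexities of \cite{spring}. With
them, and with $\sigma=0$, it lowers the leading factor from $n$ to at most
$n^{3/4}$, with or without the error bound. In the first two claims the proximal
map of $J$ is evaluated $\cO(L\Delta/\epsilon^2)$ times, as in PALM. The
proximal maps of the $R_i$ are never evaluated more often than the SFO.
\end{remark}

\section{Optimality of the oracle complexity}

In this section $J=0$ and $R_i=0$. An algorithm may choose any query $(i,x,y^i)$
as a measurable function of its random seed and the earlier answers. It receives
$f_i(x,y^i)$ and the whole gradient $\nabla f_i(x,y^i)$, and it may output any
point. We build an instance with $N$ stages. To pass a stage, the algorithm must
traverse a convex chain of length $K$ in more than half of the $n$ components.
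Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$.

We begin with one stage. For $u=(u_0,\dots,u_K)$, put $p_0=u_0$, $p_K=u_K$, and
$p_k=\sqrt Ku_k$ for $0<k<K$. Define
\[
V(u)=\frac K2\sum_{k=1}^K(p_k-p_{k-1})^2,\qquad s(v)=4+4\sin(v/4).
\]
Then $0\preceq\nabla^2V\preceq4K^2I$, $0\le s\le8$, $|s'|\le1$ and
$|s''|\le\frac14$. For $\zeta=(w,u^1,\dots,u^n)$ with $w\in\R^n$, use the norm
$\|\zeta\|^2=\|w\|^2+\frac1n\sum_i\|u^i\|^2$ and set
\[
H(\zeta)=\frac12\|\zeta\|^2
+\frac1n\sum_{i=1}^n\Big(V(u^i)-\frac{\sqrt n}4w_iu_K^i-s(u_0^i)\Big).
\]
The coupling is large in each summand but small on average:
\begin{equation}\label{eq:couple}
\frac1n\sum_{i=1}^n\frac{\sqrt n}4|w_iu_K^i|\le\frac18\|\zeta\|^2 .
\end{equation}

\begin{lemma}[One Stage]\label{lem:stage}
$H$ is $\frac12$-strongly convex. The $w$-part of its minimizer $\zeta^\star$ is
$w^\star=\frac\beta{\sqrt n}(1,\dots,1)$ with $\beta\ge1/120$.
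\end{lemma}

\begin{proof}
Strong convexity follows from \eqref{eq:couple} and $|s''|\le\frac14$. By
uniqueness and symmetry, all $u^i$ equal one vector $u$ at the minimizer.
Stationarity in $w$ gives $w_i=u_K/(4\sqrt n)$, so $\beta=p_K/4$. Since
$\|\nabla H(0)\|=1$, we have $|p_0|\le\|\zeta^\star\|\le2$, and hence
$s'(p_0)\ge\frac34$.

Put $c_0=1$, $c_K=\frac{15}{16}$, and $c_k=1/K$ otherwise. Partial sums of the
stationarity equations in $p$ read
\[
K(p_{k-1}-p_k)=\sum_{l=k}^Kc_lp_l\quad(1\le k\le K),\qquad
\sum_{l=0}^Kc_lp_l=s'(p_0).
\]
If $p_K\le0$, backward induction makes every $p_k\le0$, contradicting the last
equation. So $p_K>0$, and the same induction gives $p_0\ge\dots\ge p_K$. Then
$p_{k-1}\le(1+2/K)p_k$, so $p_0\le e^2p_K$. It follows that
$\frac34\le3p_0\le3e^2p_K$ and $\beta\ge1/(16e^2)>1/120$.
\end{proof}

Stages are linked by the gate $\Gamma(w)=\psi(2-4\|w-w^\star\|/\beta)$. It
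equals $1$ for $\|w-w^\star\|\le\beta/4$ and $0$ for
$\|w-w^\star\|\ge\beta/2$. Its gradient and Hessian are bounded by absolute
constants, and $\langle\nabla\Gamma(w),w-w^\star\rangle\le0$. For
$1\le t\le N$, introduce $w^t\in\R^n$ and $u^{it}\in\R^{K+1}$, and let
\begin{equation}\label{eq:U}
U_i=\sum_{t=1}^N\Big(V(u^{it})-\frac{\sqrt n}4w_i^tu_K^{it}
-\Gamma(w^{t-1})\,s(u_0^{it})\Big),\qquad\Gamma(w^0):=1 .
\end{equation}
We call the scalar variables \emph{nodes}, and the list
$u_0^{it},\dots,u_K^{it},w_i^t$ the \emph{path} $(i,t)$. Apart from the
\emph{gate terms} $-\Gamma s$, the function $U_i$ is a sum of \emph{edge terms},
namely the summands of $V$ and the couplings. Each edge term is a quadratic form
in two consecutive nodes of a path $(i,t)$.

Next we hide the nodes. Give each node its own copy of $\R^D$ and a
\emph{position} in $\{1,\dots,D\}$. The value of the node is the entry of its
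copy at that position. The copies of all $w_i^t$ form $x$, and for each $i$ the
copies of all $u_k^{it}$ form $y^i$. For $\Lambda\ge1$, define the smooth
cutoffs
\[
\chi(v)=\psi\big(2+\Lambda^{-1}\log\|v\|\big),\qquad
\omega(v)=\psi\big(2-\Lambda^{-1}\log\|v\|\big),
\]
with $\chi(0)=0$ and $\omega(0)=1$. Let $U_i^\Lambda$ be $U_i$ with every edge
term multiplied by $\chi$ of its pair of nodes. The hard components are
\begin{equation}\label{eq:hard}
f_i(x,y^i)=\tfrac12\|x\|^2+\tfrac12\|y^i\|^2+\omega(x,y^i)\,U_i^\Lambda .
\end{equation}
Put $\tau=e^{-2\Lambda}/2$. An edge term of $U_i^\Lambda$ vanishes near any point
at which both of its nodes have modulus below $\tau$.

\begin{lemma}[Properties of the Instance]\label{lem:inst}
There is an absolute constant $C_0\ge3$ with the following property. If
$\Lambda$ is large enough in terms of $n,K,N$, then for all $D$ and all
positions:
\begin{enumerate}
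\item $0\preceq\nabla^2_{yy}f_i\preceq6K^2I$ and
$-C_0\sqrt n\,I\preceq\nabla^2f_i\preceq C_0(\sqrt n+K^2)I$;
\item $F(0)-\inf F\le8N$;
\item if $\|\nabla F(z)\|\le10^{-3}$, then $\|x\|\le e^{\Lambda}$ and
$\Gamma(w^N)>0$;
\item if at least $n/2$ entries of $w$ have modulus below $\tau$, then $\Gamma$
vanishes near $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants in $\cO(\cdot)$ may depend on $n,K,N$, but not on
$\Lambda$, $D$ or the positions. Both cutoffs have gradient
$\cO(1/(\Lambda\|v\|))$ and Hessian $\cO(1/(\Lambda\|v\|^2))$. Where a cutoff is
not locally constant, the function that it multiplies is $\cO(\|v\|^2)$ and has
gradient $\cO(\|v\|)$. By the product rule, we may therefore differentiate
\eqref{eq:hard} as though the cutoffs were constants in $[0,1]$. The error is
$\cO(\|(x,y^i)\|/\Lambda)$ in the gradient and $\cO(1/\Lambda)$ in the Hessian.

For Claim 1, the summands of $V$ contribute a matrix between $0$ and $4K^2I$.
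The couplings involve disjoint pairs of nodes, so they contribute norm at most
$\sqrt n/4$, and nothing to the $yy$-block. The gate terms involve disjoint
groups of nodes. They contribute norm at most an absolute constant, and at most
$\frac14$ to the $yy$-block. Adding the identity and the error proves the claim.

For Claim 2, $\Gamma(0)=0$ gives $F(0)=-4$. The bounds \eqref{eq:couple} and
$s\le8$, and the non-negativity of the summands of $V$, give $F\ge-8N$.

For Claim 3, a quadratic form $\varphi$ satisfies
$\langle\nabla\varphi(v),v\rangle=2\varphi(v)$, and the gate terms have bounded
gradients. With \eqref{eq:couple}, this gives
\[
\langle\nabla F(z),z\rangle
=\frac1n\sum_{i=1}^n\langle\nabla f_i(x,y^i),(x,y^i)\rangle
\ge\big(\tfrac34-\cO(1/\Lambda)\big)\|z\|^2-\cO(\|z\|).
\]
So $\|\nabla F(z)\|\le10^{-3}$ forces $\|z\|=\cO(1)$. For large $\Lambda$, it
follows that $\|(x,y^i)\|<e^\Lambda$ for all $i$, and $\omega=1$ near these
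points. Let $F^\circ$ be $F$ with all cutoffs replaced by $1$. The cutoff $\chi$
changes an edge term only where its pair of nodes has norm at most
$e^{-\Lambda}$. Hence
\begin{equation}\label{eq:small}
\|\nabla F^\circ(z)\|\le10^{-3}+\cO(e^{-\Lambda})<1/960 .
\end{equation}
Suppose that $\Gamma(w^N)=0$, and let $t\ge1$ be the first index with
$\Gamma(w^t)<1$. Then $\|w^t-w^\star\|>\beta/4$. As a function of the nodes
$\zeta$ of stage $t$, $F^\circ$ equals $H(\zeta)-c\,\Gamma(w^t)$ plus a
constant. Here $c=\frac1n\sum_is(u_0^{i,t+1})\ge0$ if $t<N$, and $c=0$ if $t=N$.
By Lemma~\ref{lem:stage} and the monotonicity of the gate,
\[
\langle\nabla_\zeta F^\circ(z),\zeta-\zeta^\star\rangle
\ge\tfrac12\|\zeta-\zeta^\star\|^2 .
\]
Thus $\|\nabla F^\circ(z)\|>\beta/8\ge1/960$, contradicting \eqref{eq:small}.

In Claim 4, $\|w-w^\star\|\ge\sqrt{n/2}\,(\beta/\sqrt n-\tau)>\beta/2$ for large
$\Lambda$.
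\end{proof}

We call \eqref{eq:hard} the \emph{coupled family}. We also need a
\emph{decoupled family}. Let $\varphi_1,\dots,\varphi_n$ be copies of the single
function \eqref{eq:hard} obtained for $n=1$, each with its own positions. Regard
all arguments of $\varphi_i$ as the per-sample variable, and set
$f_i(x,y^i)=\varphi_i(y^i)$. By Lemma~\ref{lem:inst}, these components have
Hessians between $-C_0I$ and $2C_0K^2I$, and $F(0)-\inf F\le8N$.

\begin{lemma}[Slow Progress]\label{lem:hide}
Fix $\Lambda$ as in Lemma~\ref{lem:inst}, let $D$ be large enough in terms of
$n,K,N,\Lambda$, and draw all positions independently and uniformly. For either
family, the output $\hat z$ of any algorithm making $Q\le nKN/4$ queries
satisfies $\|\nabla F(\hat z)\|>\epsilon_0:=1/2000$ with probability at least
$3/4$.
\end{lemma}

\begin{proof}
Condition on the random seed of the algorithm, and consider the coupled family
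first. We define a simulated oracle that maintains a set of \emph{revealed}
nodes, initially empty. The \emph{current} stage is the first one not yet
declared complete. A query to component $i$ reveals the first unrevealed node,
if any, on the path of $i$ in the current stage. If more than $n/2$ paths of
that stage are then entirely revealed, the stage is declared complete and all
its nodes are revealed. Thus each stage takes more than $nK/2$ queries. In an
incomplete stage $t$, at least $n/2$ of the nodes $w_i^t$ are unrevealed.

The simulated answer is the value and gradient of \eqref{eq:hard} with some
terms of $U_i^\Lambda$ deleted, according to the state before the query. We
delete every edge term with two unrevealed nodes, and every gate term containing
$\Gamma(w^t)$ for an incomplete stage $t$. The revealed nodes form an initial
segment of each path, so the remaining terms involve only nodes that are
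revealed after the query. By induction, the simulated transcript is determined
by the successively revealed positions. Conditionally on these, the other
positions remain independent and uniform.

Call a query point, or the output $\hat x$, \emph{lucky} if its norm is at most
$e^{2\Lambda}$ and it gives modulus at least $\tau$ to a node not yet revealed.
A vector of that norm has at most $e^{4\Lambda}/\tau^2$ entries of modulus at
least $\tau$. So the simulated run contains a lucky point with probability at
most $(Q+1)e^{4\Lambda}/(\tau^2D)$, which is at most $\frac14$ for large $D$.

At a query that is not lucky, the simulated answer is the true one. Indeed, if
the norm exceeds $e^{2\Lambda}$, then $\omega$ vanishes nearby. Otherwise every
deleted term vanishes nearby, by the choice of $\tau$ and Claim 4 of
Lemma~\ref{lem:inst}. If no point is lucky, the true and simulated runs
therefore coincide. Stage $N$ is still incomplete at the end, so either
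$\|\hat x\|>e^{2\Lambda}$ or $\Gamma(w^N)=0$ at the output. Claim 3 gives
$\|\nabla F(\hat z)\|>10^{-3}$.

For the decoupled family, run the simulation for $n=1$ separately in each copy.
There are $n$ outputs to test, so $Q+1$ becomes $Q+n$ in the union bound. At
least $n/2$ copies receive at most $KN/2$ queries and leave their last stage
incomplete. If no point is lucky, each of them has
$\|\nabla\varphi_i(\hat y^i)\|>10^{-3}$. Then
$\|\nabla F(\hat z)\|>10^{-3}/\sqrt2>\epsilon_0$.
\end{proof}

Rescaling the two families gives the lower bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$,
$0\le\sigma\le L_y\le L$, $L_y\ge L/\sqrt n$ and
$0<\epsilon^2\le cL\Delta/\sqrt n$. There are dimensions such that, for every
randomized algorithm making at most $c\,\cC\Delta/\epsilon^2$ queries, some
instance of \eqref{eq:prob} with $J=R_i=0$ and $z_0=0$ satisfies (A.1)--(A.4)
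and
\[
\mathbb P\big(\|\nabla\Phi(\hat z)\|>2\epsilon\big)\ge\tfrac34 .
\]
In particular, the output $\hat z$ is not $\epsilon$-critical.
\end{theorem}

\begin{proof}
Let $\rho=\max\{L/\sqrt n,\sigma\}\le L_y$, and set
\[
\ell=\frac\rho{2C_0},\qquad r=\frac{2\epsilon}{\ell\epsilon_0},\qquad
K=\Big\lfloor\sqrt{L_y/\rho}\Big\rfloor,\qquad
N=\Big\lfloor\frac{\epsilon_0^2\ell\Delta}{32\epsilon^2}\Big\rfloor .
\]
Then $K\ge1$, and $N\ge1$ if $c$ is small. Use the coupled family if
$\rho=L/\sqrt n$ and the decoupled family otherwise. Replace each $f_i$ by
$\ell r^2f_i(\cdot/r)$. This multiplies Hessians by $\ell$ and gradients by
$\ell r=2\epsilon/\epsilon_0$, and the initial gap becomes at most
$8N\ell r^2\le\Delta$.

In the coupled case, the components are convex in $y^i$, and their $yy$-Hessians
have norm at most $6K^2\ell\le L_y$. Their full Hessians have norm at most
$\frac\rho2(\sqrt n+K^2)\le L$. In the decoupled case, the Hessians lie between
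$-\frac\sigma2I$ and $L_yI$. So (A.1)--(A.4) hold in both cases.

Since $L_y\ge L/\sqrt n$, we have $\cC\le3n\sqrt{\rho L_y}$. Hence
$nKN/4\ge c\,\cC\Delta/\epsilon^2$ for a small absolute $c$.
Lemma~\ref{lem:hide} gives the claimed probability on average over the
positions, and therefore for some fixed choice of them.
\end{proof}

The theorem concerns dimension-free complexity. The logarithmic cutoffs make $D$
exponentially large, and we make no claim about small dimensions.

\section{Conclusion}

We extended the complexity theorem for SPRING to problems with per-sample
variables, with stationarity measured on average over the samples. For small
$\epsilon$, the optimal first-order complexity is of order
$(\sqrt nL+n^{3/4}\sqrt{LL_y}+n\sqrt{\sigma L_y})\Delta/\epsilon^2$, and SPRINT
attains it. For norm-constrained sparse non-negative matrix factorization and
sparse PCA, this improves the bound for PALM by a factor of order $n^{1/4}$. If
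exact local solves are counted as single calls, the factor is $\sqrt n$. The
same gains hold in the leading term under an error bound. We have not addressed
convergence of the iterates under the Kurdyka--\L ojasiewicz property, or
regularizers that couple the variables of different samples.

\appendix
\section{Accelerated Shortcut Bound}\label{app:agd}

\begin{proof}[Proof of Proposition~\ref{prop:agd}]
Fix $i$, $x$ and $c$. Put $K=1+\lfloor2\sqrt{L_y/\delta}\rfloor$ and
$\ell=\delta K(K+1)/2$, so that $\ell\ge2L_y\ge L_y+\sigma$. Write
$h_i(x,\cdot)+\lambda\|\cdot-c\|^2=\varphi+r$, where
\[
\varphi=f_i(x,\cdot)+\tfrac\sigma2\|\cdot-c\|^2,\qquad
r=R_i+\big(\lambda-\tfrac\sigma2\big)\|\cdot-c\|^2 .
\]
Both functions are convex on $Y_i=\dom R_i$, and $\nabla\varphi$ is
$\ell$-Lipschitz there. Start from $u_0=v_0=c$. For $0\le k<K$, put
$t_k=2/(k+2)$ and
\begin{align*}
w_k&=(1-t_k)u_k+t_kv_k,&
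M_k(v)&=\varphi(w_k)+\langle\nabla\varphi(w_k),v-w_k\rangle+r(v),\\
v_{k+1}&=\argmin_v\Big\{M_k(v)+\tfrac\ell{k+1}\|v-v_k\|^2\Big\},&
u_{k+1}&=(1-t_k)u_k+t_kv_{k+1}.
\end{align*}
All these points lie in $Y_i$, and each step uses one SFO call and one proximal
map of $R_i$.

Fix $v\in Y_i$; for other $v$, inequality \eqref{eq:short} is trivial. Since
$u_{k+1}-w_k=t_k(v_{k+1}-v_k)$ and $t_k/2\le1/(k+1)$, the smoothness of
$\varphi$ and the convexity of $M_k$ give
\begin{align*}
(\varphi+r)(u_{k+1})
&\le(1-t_k)M_k(u_k)+t_k\Big(M_k(v_{k+1})+\tfrac\ell{k+1}\|v_{k+1}-v_k\|^2\Big)\\
&\le(1-t_k)M_k(u_k)+t_kM_k(v)
+\tfrac{t_k\ell}{k+1}\big(\|v-v_k\|^2-\|v-v_{k+1}\|^2\big).
\end{align*}
The second line uses the strong convexity of the problem defining $v_{k+1}$. Let
$E_k=(\varphi+r)(u_k)-(\varphi+r)(v)$, which may have either sign. Using
$M_k\le\varphi+r$ and multiplying by $(k+1)(k+2)$,
\[
(k+1)(k+2)E_{k+1}\le k(k+1)E_k+2\ell\big(\|v-v_k\|^2-\|v-v_{k+1}\|^2\big).
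\]
Summing over $k$ gives $E_K\le\frac{2\ell}{K(K+1)}\|v-c\|^2=\delta\|v-c\|^2$.
This is \eqref{eq:short} for $S^i(x,c)=u_K$.
\end{proof}

\end{document}
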